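# Sharp truncation orders for the Gaussian approximation in total variation of estimated Hermite coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous random variable is a monotonic transformation of a Gaussian one, and the Hermite coefficients of the transformation can be estimated by linear combinations of order statistics. Janicki and McElroy proved that a fixed number of these estimates, trimmed at level $\epsilon$, are asymptotically normal. This paper determines how fast the truncation order $m$ may grow if the estimates are to be jointly Gaussian in total variation. The $n$ observations are i.i.d. and satisfy the Csörgő–Révész condition. For $(\log n)^6/n\le\epsilon\le\epsilon_0<1/2$, the approximation holds if and only if $m^2\log m=o\{n\epsilon\log(1/\epsilon)\}$. For $\epsilon=1/n$, and distributions with Parzen tail exponents below $3/2$, there is a sharp threshold at $m=c_*\log n$, where $c_*$ is an explicit function of the two exponents. The untrimmed estimates have the same threshold if both exponents are also at least $1/2$. The sufficiency proofs rest on a dimension-free bound for vectors of trimmed L-estimators.

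**Keywords:** Hermite polynomials; L-estimators; increasing dimension; total variation; weighted polynomials

**AMS Subject Classification:** 62G30; 62G20; 60F05

## 1. Introduction

Hermite expansions give a compact description of the way a distribution departs from normality. If $Q$ is its quantile function and $\Phi$ the standard Gaussian distribution function, then $g=Q\circ\Phi$ carries a Gaussian variable to that distribution. Replacing $Q$ by the empirical quantile function gives L-estimators of the Hermite coefficients of $g$. These statistics appear in Brown and Hettmansperger (1996), and as Hermite L-moments in Decurninge (2014) and An, Zhang, Oja, and Marron (2019).

Janicki and McElroy (2016, Theorem 2.1) showed that the estimates of orders $0,\dots,m$ converge weakly to a Gaussian vector, when the trimming level $\epsilon$ is fixed or equal to $1/n$. Their theorem keeps $m$ fixed. So do the results obtainable from Mason and Shorack (1992), who gave necessary and sufficient conditions for asymptotic normality with a given regularly varying score. The truncation bias in the estimate of $g$, however, generally vanishes only if $m$ grows with $n$.

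In this paper we let $m$ grow, measure the error over all Borel sets, and find where the approximation breaks down. We assume i.i.d. data and the condition of Csörgő and Révész (1978), which Janicki and McElroy use for $\epsilon=1/n$. For fixed $\epsilon$, the approximation holds exactly when $m=o(\sqrt{n/\log n})$. For $\epsilon=1/n$, provided the tail exponents exist and are below $3/2$, the threshold is an explicit multiple of $\log n$. Beyond these ranges no choice of mean and covariance restores the approximation.

The closest earlier results in total variation are those of Weiss (1969), Ikeda and Matsunawa (1972) and Reiss (1989, Chapter 4), on an increasing number of well-separated sample quantiles. The estimates studied here combine consecutive order statistics. Alvarez, Chiann, and Morettin (2022) use a growing number of L-moments to estimate a finite-dimensional parameter. Bubeck and Ganguly (2018) prove an entropic limit theorem for high-dimensional linear images of independent variables. For the smaller class of convex sets, recent bounds are due to Cai, Yang, and Zhang (2026) for nonlinear statistics and Ling (2026) for sums. Even for a sum, Ling's third-moment bound is at least of order $m^{3/2}/\sqrt n$, and so requires $m=o(n^{1/3})$. To our knowledge, neither of our thresholds was previously known.

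Section 2.1 states a general bound for vectors of L-estimators, and Section 2.2 gives the necessary and sufficient condition for trimmed estimates. Section 3 treats $\epsilon=1/n$ and $\epsilon=0$. Section 4 contains examples and Section 5 concludes. The general bound is proved in the appendix.

## 2. Methodology

### 2.1. *Vectors of L-estimators*

Let $X_1,\dots,X_n$ be i.i.d. with continuous distribution function $F$, having a positive differentiable density $f$ on $\{0<F<1\}$. Write $Q=F^{-1}$ and $q=Q'$. We assume throughout that

$$\sup_{0<u<1}u(1-u)\frac{|f'(Q(u))|}{f^2(Q(u))}=\sup_{0<u<1}u(1-u)\frac{|q'(u)|}{q(u)}\le\gamma<\infty. \tag{1}$$

Let $\phi=\Phi'$, $\Xi=\Phi^{-1}$, and let $H_k$ be the normalised Hermite polynomials. Put $\hat Q(u)=X_{(i)}$ for $(i-1)/n<u\le i/n$, $g=Q\circ\Phi$ and $\hat g=\hat Q\circ\Phi$. The coefficients and their estimates are

$$J_k^\epsilon=\int_\epsilon^{1-\epsilon}Q(u)H_k(\Xi(u))\,du,\qquad \hat J_k^\epsilon=\int_\epsilon^{1-\epsilon}\hat Q(u)H_k(\Xi(u))\,du .$$

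The vectors $\boldsymbol J_m^\epsilon$ and $\hat{\boldsymbol J}_m^\epsilon$ collect the orders $0,\dots,m$.

For a vector $\boldsymbol h$ of score functions on $(0,1)$, define

$$\boldsymbol V(\boldsymbol h)=\int_0^1\!\!\int_0^1(u\wedge t-ut)\,\boldsymbol h(u)\boldsymbol h(t)^{\mathrm T}q(u)q(t)\,du\,dt .$$

For the scores $H_k(\Xi)I_{[\epsilon,1-\epsilon]}$, $k\le m$, this matrix is denoted $\boldsymbol V_m^\epsilon$. For a single score $h$ we write $\sigma^2(h)$. This is the variance of $\int_{1/2}^Uhq$ for uniform $U$, and

$$\sigma(h)\le\int_0^1|h(u)|q(u)\sqrt{u(1-u)}\,du. \tag{2}$$

We write $d_{TV}$ for total variation distance and $|\cdot|$ for the Euclidean norm of a vector, matrix or array. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $c\le a/b\le C$.

**Theorem 2.1** *Assume* (1). *Let $\boldsymbol h=(h_1,\dots,h_d)^{\mathrm T}$ consist of linearly independent integrable functions vanishing outside $[\epsilon,1-\epsilon]$, where $\epsilon\ge1/(2n)$. Put*

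$$\Delta=\frac1{\sqrt n}\sup_h\frac{\int_0^1|h|q}{\sigma(h)},$$

*the supremum being over non-zero linear combinations of $h_1,\dots,h_d$. Then*

$$d_{TV}\Big(\sqrt n\int_0^1(\hat Q-Q)\boldsymbol h,\ N(0,\boldsymbol V(\boldsymbol h))\Big)\le C\Delta^{1/(\gamma+2)} .$$

*If $n\epsilon\ge8\gamma+17$, the bound improves to $C\Delta$. The constant $C$ depends only on $\gamma$.*

The proof is deferred to the appendix.

*Remark 1* Fix $m$, take $\epsilon=1/n$, and suppose, as do Janicki and McElroy (2016), that the integral in (2) is finite for $h=H_k(\Xi)$, $k\le m$. On $[1/n,1-1/n]$ we have $n^{-1/2}\le\sqrt{2u(1-u)}$, so dominated convergence gives $\boldsymbol V_m^{1/n}\to\boldsymbol V_m^0$ and $\Delta\to0$. Their limit theorem for $\epsilon=1/n$ therefore holds in total variation with no further assumption.

We record some facts for later use. Let $\operatorname{logit}u=\log\{u/(1-u)\}$, define $G$ by $G(\operatorname{logit}u)=Q(u)$, and put $v=g'\sqrt\phi$. Since $\phi/\{\Phi(1-\Phi)\}\le C(1+|x|)$, condition (1) gives

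$$|(\log G')'|\le\kappa:=\gamma+1,\qquad |(\log v)'(x)|\le C(1+|x|). \tag{3}$$

Let $N=n+1$ and let $E_1,\dots,E_N$ be independent standard exponential variables. We take $X_{(i)}=Q(U_{(i)})$ with $U_{(i)}=\sum_{j\le i}E_j/\sum_{j\le N}E_j$. If $A_i$ and $B_i$ are the averages of the $E_j$ over $j\le i$ and $j>i$, then

$$X_{(i)}=G(\operatorname{logit}(i/N)+\xi_i),\qquad \xi_i=\log A_i-\log B_i. \tag{4}$$

Put $k_i=\min(i,N-i)$. The law of the iterated logarithm, applied from each end of the sequence, gives

$$\max_i|\xi_i|=O_P(1),\qquad\max_i\sqrt{k_i}\,|\xi_i|=O_P(\log n). \tag{5}$$

For $u\in((i-1)/n,i/n]\cap[1/(2n),1-1/(2n)]$,

$$u(1-u)\asymp k_i/n,\qquad|u-i/N|\le 1/n,\qquad|\operatorname{logit}u-\operatorname{logit}(i/N)|\le C/k_i. \tag{6}$$

Finally, let $b=\Xi(1-\epsilon)$ and $z_i=\Xi(i/n)$. Let $R$ be a polynomial of degree less than $m$ with $R(\pm b)=0$, and put $P=xR-R'$. Then $P\phi=-(R\phi)'$, and summation by parts gives

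$$\int_{-b}^b\hat gP\phi=\sum_{i:|z_i|<b}R(z_i)\phi(z_i)(X_{(i+1)}-X_{(i)}). \tag{7}$$

Every such weighted sum of spacings is thus a linear function of $\hat{\boldsymbol J}_m^\epsilon$.

### 2.2. *The trimmed case*

Define

$$D_n=d_{TV}\big(\sqrt n(\hat{\boldsymbol J}_m^\epsilon-\boldsymbol J_m^\epsilon),N(0,\boldsymbol V_m^\epsilon)\big),\qquad D_n^*=\inf_{\boldsymbol\mu,\boldsymbol\Sigma}d_{TV}\big(\hat{\boldsymbol J}_m^\epsilon,N(\boldsymbol\mu,\boldsymbol\Sigma)\big)\le D_n .$$

**Theorem 2.2** *Assume* (1), *and fix $\epsilon_0<1/2$.*

(a) *Let $m\ge0$, $0<\epsilon\le\epsilon_0$ and $M=m+2+\log^3(1/\epsilon)$. Then, with $C$ depending only on $\gamma$ and $\epsilon_0$,*

$$D_n\le C\left\{\frac{M^2\log M}{n\epsilon\log(1/\epsilon)}\right\}^{1/2}.$$

(b) *Let $m=m_n\ge1$ and $(\log n)^6/n\le\epsilon=\epsilon_n\le\epsilon_0$. Then each of $D_n\to0$ and $D_n^*\to0$ is equivalent to*

$$m^2\log m=o\{n\epsilon\log(1/\epsilon)\}. \tag{8}$$

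*Proof* Here $b$ is bounded away from zero, $b^2\asymp\log(1/\epsilon)$ and $b\phi(b)\asymp\epsilon\log(1/\epsilon)$.

(a) We may assume $n\epsilon\ge8\gamma+17$, since otherwise the bound is trivial. All norms in this part are taken on $[-b,b]$. For a polynomial $T$ of degree at most $k$, $k\ge2$, put $\|T\|_\circ^2=\int_{-b}^b(b^2-x^2)T^2$. Then

$$\|\{(b^2-x^2)T\}'\|_2\le(k+2)\|T\|_\circ,\qquad\|T\|_1\le C\sqrt{b^{-1}\log k}\,\|T\|_\circ. \tag{9}$$

To prove (9), rescale to $b=1$. The first inequality follows by expanding $T$ in the derivatives of the Legendre polynomials $\mathsf P_l$, $l\le k+1$, and using $\{(1-x^2)\mathsf P_l'\}'=-l(l+1)\mathsf P_l$. For the second, Markov's inequality $\|T'\|_\infty\le k^2\|T\|_\infty$ implies $\|T\|_\infty\le4k^2\|T\|_1$. Hence at least half of $\|T\|_1$ comes from $|x|\le1-1/(16k^2)$, where we apply the Cauchy–Schwarz inequality.

We next replace the weight $v$ by a polynomial, a familiar device in weighted approximation (compare Mastroianni and Totik 2000). By (3), $\log\{v/v(0)\}$ has Lipschitz constant at most $Cb$ on $[-b,b]$. A Bernstein polynomial $B$ of degree $O(b^4)$ approximates it within $1$ and satisfies $|B'|\le Cb$ and $|B|\le Cb^2$. Take $l=O(b^2)$ so large that the Taylor polynomials of the exponential of orders $l-1$ and $l$ are within a factor $2$ of it on the range of $B$. Then $S=v(0)\sum_{j\le l}B^j/j!$ has degree $O(b^6)=O(M)$, and $S\asymp v$, $|S'|\le CbS$ on $[-b,b]$.

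Let $h=P(\Xi)I_{[\epsilon,1-\epsilon]}$ with $\deg P\le m$. There is a primitive $\Psi$ of $Pg'$ with $\|\Psi\sqrt\phi\|_2\le\sigma(h)$. Put $T=PS$ and $w=g'\phi/S$, so that $w\asymp\sqrt\phi$ and $|w'|\le Cbw$. Integration by parts and (9) give

$$c\|T\|_\circ^2\le\int_{-b}^b\Psi'(b^2-x^2)Tw=-\int_{-b}^b\Psi\{(b^2-x^2)Tw\}'\le C\sigma(h)(M+b^2)\|T\|_\circ .$$

Thus $\|T\|_\circ\le CM\sigma(h)$. By (9) again,

$$\int|h|q=\|Pg'\|_1\le C\phi(b)^{-1/2}\|T\|_1\le CM\left\{\frac{\log M}{b\phi(b)}\right\}^{1/2}\sigma(h).$$

Theorem 2.1 now gives (a).

(b) Since $n\epsilon\ge(\log n)^6$, part (a) shows that (8) implies $D_n\to0$. Suppose that $D_n^*\to0$ but (8) fails. Deleting coordinates cannot increase $D_n^*$. Passing to a subsequence, we may therefore assume $m^2\log m\asymp nb\phi(b)$. As $nb\phi(b)\ge c(\log n)^7$, for large $n$ we have

$$m\ge(\log n)^{10/3},\qquad m^{3/2}\le n\epsilon\le Cm^2\log m. \tag{10}$$

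We shall construct many weighted sums of spacings near the trimming point, and show that their combined skewness does not vanish.

*Step 1: the weights.* Let $s=\lfloor m/8\rfloor$, $\nu=\log m$, and let

$$K_s(\theta)=\left\{\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\right\}^2$$

be the Fejér kernel. It is at most $C(1+s|\theta|)^{-2}$ on $[-\pi,\pi]$ and at least $c$ for $s|\theta|\le1$. For $1\le j\le m^{1/8}$, define

$$R_j(b\cos\theta)=\Big(\frac{s\sin\theta}{j}\Big)^2\cos^{2s}(\theta/2)\,\{K_s^7(\theta-j/s)+K_s^7(\theta+j/s)\}.$$

Then $R_j$ is a polynomial of degree less than $m$ which vanishes at $\pm b$. For $|z_i|<b$ put $\theta_i=\arccos(z_i/b)$ and $t_i=s\theta_i$. Since $t_i/j\le1+|t_i-j|$,

$$0\le R_j(z_i)\le C(1+|t_i-j|)^{-12}e^{-s\theta_i^2/4},\qquad R_j(z_i)\ge c\ \text{ if }j<t_i\le j+1. \tag{11}$$

Let $\mathcal I=\{i:t_i\le m^{1/4}\}$. For $s\theta\le m^{1/4}+1$, (10) gives $\phi(b\cos\theta)/\phi(b)=1+O(m^{-1})$. Hence, for integers $1\le l\le m^{1/4}+1$, the number of $t_i$ in $(l-1,l]$ is

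$$n\int_{(l-1)/s}^{l/s}\phi(b\cos\theta)\,b\sin\theta\,d\theta+O(1)\asymp\nu l .$$

It follows that $|\mathcal I|\le C\nu m^{1/2}$ and

$$\sum_jR_j(z_i)\le C,\qquad\sum_{i\in\mathcal I}R_j(z_i)\le C\nu j,\qquad\sum_{i\in\mathcal I}R_j(z_i)^3\ge c\nu j. \tag{12}$$

Put $c_{ij}=R_j(z_i)/\sqrt{\nu j}$. By the first two bounds and the Cauchy–Schwarz inequality, the matrix $(c_{ij})_{i\in\mathcal I,j}$ has bounded operator norm.

*Step 2: reduction to exponential variables.* By (7), the vector $L$ with entries

$$L_j=\frac n{q(1-\epsilon)\phi(b)}\sum_{i:|z_i|<b}c_{ij}\phi(z_i)(X_{(i+1)}-X_{(i)})$$

is a linear function of $\hat{\boldsymbol J}_m^\epsilon$. We claim that

$$\Big|L-\Big(\sum_{i\in\mathcal I}c_{ij}E_{i+1}\Big)_j\Big|=o_P(1). \tag{13}$$

The indices in $\mathcal I$ lie within $O(\sqrt{n\epsilon})$ of $n(1-\epsilon)$. Chebyshev's inequality for the two outermost order statistics shows that $U_{(i)}$ and $U_{(i+1)}$ equal $1-\epsilon+O_P(\sqrt{\epsilon/n})$, uniformly on $\mathcal I$. By (1) and (10),

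$$n(X_{(i+1)}-X_{(i)})/q(1-\epsilon)=E_{i+1}\{1+O_P(m^{-3/4})\}$$

uniformly on $\mathcal I$. The resulting error in (13) is $O_P(m^{-3/4}|\mathcal I|^{1/2})=o_P(1)$.

For $i\notin\mathcal I$ with $\theta_i\le1/b$, we have $c_{ij}\le Cm^{-3}$ and $\phi(z_i)\le2\phi(b)$. Moreover, $\operatorname{logit}(i/N)$ is within a bounded distance of $\operatorname{logit}(1-\epsilon)$. By (3)–(5), these spacings sum to $O_P(\epsilon q(1-\epsilon))$. They contribute $O_P(m^{1/16}n\epsilon m^{-3})=o_P(1)$.

For $\theta_i>1/b$, (10) and (11) give $c_{ij}\le Ce^{-(\log n)^2}$, while all other factors are $O_P(n^C)$ by (3)–(5). This proves (13).

*Step 3: a cubic statistic.* Let $L',L''$ be independent copies of $L$, and put

$$\mathcal T(y)=\sum_j(\nu j)^{-1/2}y_j^3 .$$

Since $D_n^*\to0$, the law of $2L-L'-L''$ is within $o(1)$ in total variation of a centred Gaussian law. As $\mathcal T$ is odd, the law of $\mathcal T(2L-L'-L'')$ is within $o(1)$ of a symmetric law.

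By (13), $2L-L'-L''=Y+e$ with $|e|=o_P(1)$, where $Y_j=\sum_{i\in\mathcal I}c_{ij}\zeta_i$ and $\zeta_i=2E_{i+1}-E'_{i+1}-E''_{i+1}$. The $\zeta_i$ are i.i.d. with mean $0$ and third moment $12$. We have $EY_j^4\le C$ and $\sum_j(\nu j)^{-1}\to1/8$, so (12) gives $c\le E\mathcal T(Y)\le C$.

For independent standard exponentials, the Poincaré inequality reads $\operatorname{Var}\varphi\le4E|\nabla\varphi|^2$ (see Bobkov and Ledoux 1997). With the operator norm bound of Step 1, it gives

$$\operatorname{Var}\mathcal T(Y)\le C\sum_j(\nu j)^{-1}EY_j^4\le C .$$

Also,

$$|\mathcal T(Y+e)-\mathcal T(Y)|\le C|e|\Big\{\sum_j(\nu j)^{-1}Y_j^4\Big\}^{1/2}+C|e|^3=o_P(1).$$

Thus $\mathcal T(Y)$ has a subsequential limit law which is symmetric. By uniform integrability this law has positive mean, a contradiction. ∎

## 3. Minimally trimmed and untrimmed estimates

When $\epsilon$ is $1/n$ or $0$, the answer depends on the tails. Suppose that the tail exponents of Parzen (1979) exist in the logarithmic sense:

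$$\lim_{u\to0}\frac{\log f(Q(u))}{\log u}=\alpha_-,\qquad\lim_{u\to0}\frac{\log f(Q(1-u))}{\log u}=\alpha_+,\qquad\alpha_\pm<\frac32. \tag{14}$$

Then the integral in (2) is finite for every $H_k(\Xi)$. It would be infinite if either exponent exceeded $3/2$.

Put $\lambda_\pm=3-2\alpha_\pm$, and let $\vartheta\in(0,\pi)$ solve

$$\lambda_+(\sin\vartheta-\vartheta\cos\vartheta)=\lambda_-\{\sin\vartheta+(\pi-\vartheta)\cos\vartheta\}. \tag{15}$$

The left side increases from zero and the right side decreases to zero, so the root is unique. Define

$$c_*=\frac{\lambda_+(\vartheta-\sin\vartheta\cos\vartheta)+\lambda_-(\pi-\vartheta+\sin\vartheta\cos\vartheta)}{2\pi(1+|\cos\vartheta|)^2}. \tag{16}$$

If $\alpha_-=\alpha_+=\alpha$, then $c_*=3/2-\alpha$.

**Theorem 3.1** *Assume* (1) *and* (14).

(a) *Let $\epsilon=1/n$ and $0<c_0<c_*$. There is $\delta>0$ such that, for all large $n$ and all $m\le c_0\log n$,*

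$$d_{TV}\big(\sqrt n(\hat{\boldsymbol J}_m^\epsilon-\boldsymbol J_m^\epsilon),\ N(0,\boldsymbol V_m^0)\big)\le n^{-\delta}.$$

*If $\alpha_-,\alpha_+\ge1/2$, the same holds for $\epsilon=0$.*

(b) *Let $\epsilon=1/n$ or $\epsilon=0$. If $\liminf m_n/\log n>c_*$, then $\liminf D_n^*>0$.*

*Proof* Constants may now depend on $F$ and on the distance from the threshold. Let $b=\Xi(1-1/n)$, so that $b^2\sim2\log n$ and $\phi(b)\sim b/n$. Put $\Omega(x)=\lambda_\pm x^2/4$ for $\pm x\ge0$. By (3) and (14),

$$v=e^{-\Omega+\omega},\qquad\omega(x)=o(x^2)\ \text{ as }|x|\to\infty,\qquad|\omega'(x)|\le C(1+|x|). \tag{17}$$

We use the following facts about the convex field $\Omega$ (Saff and Totik 1997, Theorems III.2.1, IV.1.3, IV.1.10 and IV.1.11). Its equilibrium measure is supported on a compact interval $\mathcal S$. For $k\ge1$ and $\deg p\le k$, the function $|p|e^{-k\Omega}$ attains its maximum over $\mathbb R$ at some point of $\mathcal S$. Conversely, every neighbourhood of a point of $\mathcal S$ contains a maximum point of some such function with $p\ne0$. If $\mathcal S$ has centre $a$ and radius $r$, then

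$$\int_0^\pi\Omega'(a+r\cos t)\,dt=0,\qquad\frac r\pi\int_0^\pi\Omega'(a+r\cos t)\cos t\,dt=1 .$$

The first equation forces $|a|<r$, and with $a=-r\cos\vartheta$ it becomes (15). The second says that the numerator of (16) equals $4\pi/r^2$. Hence $\rho=\max_{\mathcal S}|x|$ satisfies $c_*=2/\rho^2$. Since $\Omega(\sqrt k\,x)=k\Omega(x)$,

$$\sup_{\mathbb R}|p|e^{-\Omega}=\max_{|x|\le\rho\sqrt k}|p|e^{-\Omega}\qquad\text{if }\deg p\le k. \tag{18}$$

(a) Let $h=P(\Xi)$ with $\deg P\le m$, normalised by $\sup|P|e^{-\Omega}=1$. All estimates below are uniform in $P$. Choose $\eta\in(0,1)$ with $\rho^2c_0\log n\le(1-\eta)^4b^2$ for large $n$.

Fix $x$ with $|x|\ge(1-\eta)b$, and let $j=\lfloor\eta(1-\eta)x^2/\rho^2\rfloor$. Then $\rho^2(m+j)\le(1-\eta)x^2$. Applying (18) to $y^jP(y)$ gives $|P(x)|e^{-\Omega(x)}\le(1-\eta)^{j/2}$. With (17), we obtain

$$|P|v\le e^{-cx^2}\ \text{ for }|x|\ge(1-\eta)b,\qquad|P|v\le n^{o(1)}\ \text{ for }|x|\le b. \tag{19}$$

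Next let $x_0\in[-b,b]$ maximise $|P|e^{-\Omega}$. Within distance $1/b$ of $x_0$ we have $|P|\le C|P(x_0)|$, so $|P'|\le Cb^5|P(x_0)|$ by Markov's inequality. Thus $P/P(x_0)\ge1/2$ on an interval of length $cb^{-5}$ around $x_0$, on which $g'$ and $\phi$ vary by bounded factors. Now $\sigma^2(h)$ is the Gaussian variance of a primitive of $Pg'$. Keeping only this interval in the variance integral gives

$$\sigma(h)\ge cb^{-15/2}|P(x_0)|v(x_0)\ge n^{-o(1)}. \tag{20}$$

Let $\tilde h=hI_{[1/n,1-1/n]}$. Using (2), (19) and $g'=v/\sqrt\phi$, we get

$$n^{-1/2}\int|\tilde h|q\le n^{-c},\qquad\sigma(h-\tilde h)\le n^{-c}. \tag{21}$$

Indeed, the first quantity is at most $n^{-1/2+o(1)}\{e^{(1-\eta)^2b^2/4}+e^{b^2/4-cb^2}\}$, and the second is at most $\int_{|x|>b}|P|v$.

By (20) and (21), the scores $\tilde h$ have $\Delta\le n^{-c}$, and $|\sigma(\tilde h)/\sigma(h)-1|\le n^{-c}$. The eigenvalues of their covariance matrix relative to $\boldsymbol V_m^0$ are therefore $1+O(n^{-c})$. By Pinsker's inequality the two Gaussian laws are within $C\sqrt{m+1}\,n^{-c}$ of each other. Theorem 2.1 completes the case $\epsilon=1/n$.

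For $\epsilon=0$, add to $\tilde h$ the function

$$e_+=2n\Big(\int_b^\infty P\phi\Big)I_{(1-1/n,\,1-1/(2n)]}$$

and its counterpart in the lower tail. The new score is linear in $P$ and satisfies $\int\hat Q\tilde h=\int\hat Qh$.

Since $v(x)/\phi(x)=\exp\{(2\alpha_+-1)x^2/4+o(x^2)\}$ as $x\to\infty$, and $\alpha_+\ge1/2$,

$$g'(t)\le\sqrt{\phi(b)}\,e^{o(x^2)}v(x)/\phi(x),\qquad b\le t\le x .$$

Hence, by (19),

$$\tau_n:=\sqrt n\int_b^\infty|P(x)|\phi(x)\{g'(b)+g(x)-g(b)\}\,dx\le n^{-c}.$$

On the support of $e_+$ we have $q\le Cng'(b)$, so $\sigma(e_+)\le n^{-1/2}\int|e_+|q\le C\tau_n$. Also, $h-e_+$ integrates to zero on $(1-1/n,1)$. Subtracting $g(b)$ from $Q$ there gives

$$\sqrt n\,\Big|\int_{1-1/n}^1Q(h-e_+)\Big|\le C\tau_n .$$

The lower tail is treated in the same way. Thus (21) still holds and, by (20), the change of centring is a vector $\boldsymbol\mu$ with $|(\boldsymbol V_m^0)^{-1/2}\boldsymbol\mu|\le n^{-c}$. Theorem 2.1 and Pinsker's inequality apply as before.

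(b) We isolate a single extreme spacing. By the converse statement about $\mathcal S$, there are a fixed non-zero polynomial $p$ of degree at most $k$, a maximum point $x_0\neq0$ of $|p|e^{-\Omega}$, and $\eta>0$, such that

$$2(k/x_0^2+\eta)<\liminf m_n/\log n .$$

Reflecting the data if necessary, take $x_0>0$, and normalise $p(x_0)=1$. Let

$$R_1(x)=p(x_0x/b)^{\lfloor b^2/x_0^2\rfloor}.$$

Since $|p|\le e^{\Omega-\Omega(x_0)}$, we have $|R_1|\le Ce^{\Omega-\Omega(b)}$ on $[-b,b]$. By (17), there is a constant $C_1$ such that, uniformly on this interval,

$$|R_1(x)|v(x)/v(b)\le C\exp\big[b^2\min\{C_1(1-x/b),\,o(1)\}\big].$$

Write $K_s(\theta)=\mathcal F_s(\cos\theta)$. For $s\ge2$, the polynomial $\mathcal F_s$ has degree $s-1$, lies in $[0,1)$ on $[-1,1)$, and satisfies $\mathcal F_s(1)=1$, $\mathcal F_s'(1)=(s^2-1)/6$. Fix $s$ with $\eta(s^2-1)\ge24sC_1$. On $[-b,b]$, for large $n$,

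$$R_2(x):=\mathcal F_s(x/b)^{\lfloor\eta b^2/s\rfloor}\le\exp\big[-b^2\min\{C_1(1-x/b),\,c\}\big].$$

Hence $|R_1R_2|v\le Cv(b)$ on $[-b,b]$.

Both $b-z_{n-2}$ and $z_{n-2}-z_{n-3}$ are of exact order $1/b$. In particular $R_1R_2(z_{n-2})\ge c$, because each factor is $\{1+O(b^{-2})\}^{O(b^2)}$. Let $R_3$ be the Chebyshev polynomial of degree $\lfloor b^{3/2}\rfloor$ for the interval $[-b,z_{n-3}]$. Then $|R_3|\le1$ on that interval. The bound $T_l(1+t)\ge(1+\sqrt{2t})^l/2$ for the standard Chebyshev polynomials gives $R_3(z_{n-2})\ge e^{c\sqrt b}$.

The polynomial $R=(b^2-x^2)R_1R_2R_3$ has degree $O(b^2)$, less than $m_n$ for large $n$. It satisfies

$$R(z_{n-2})\ge e^{c\sqrt b},\qquad(b|R|+|R'|)v\le Cb^7v(b)\ \text{ on }[-b,z_{n-3}]. \tag{22}$$

The bound on $R'$ comes from Markov's inequality on intervals of length $1/b$.

Apply (7) to this $R$. The left side is unchanged if it is integrated over $\mathbb R$, because $\hat g$ is constant on each tail and $R(\pm b)=0$. So the sum is a linear function of $\hat{\boldsymbol J}_m^\epsilon$ for both values of $\epsilon$. By (3)–(6),

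$$\sup_{|x|\le b}|\hat g-g|\phi/v=O_P(n^{-1/2}\log n).$$

Integration by parts and (22) then show that the terms with $i\le n-3$ in (7) sum to

$$\int_{-b}^{z_{n-3}}R\phi g'+O_P\big(b^{11}g'(b)/n\big).$$

The remaining term is a constant, at least $e^{c\sqrt b}g'(b)/n$, times

$$S_n=\frac{n(X_{(n-1)}-X_{(n-2)})}{q(1-1/n)}=\int_{n(1-U_{(n-1)})}^{n(1-U_{(n-2)})}\frac{q(1-t/n)}{q(1-1/n)}\,dt .$$

Thus some affine function of $\hat{\boldsymbol J}_m^\epsilon$ equals $S_n+o_P(1)$.

The limits of integration converge in law to $(E_1+E_2,E_1+E_2+E_3)$. By (1), the integrand is bounded above and away from zero on compact subsets of $(0,\infty)$. So $S_n$ is tight. Each of its limit laws is carried by $[0,\infty)$, and gives positive mass both to $(0,\infty)$ and to every interval $[0,t]$, $t>0$. No normal law, degenerate or not, has these properties. Weak limits of normal laws are normal, so no subsequence of $D_n^*$ tends to zero. ∎

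*Remark 2* The failure in part (b) is not due to the strength of the total variation metric. The proof exhibits a single linear combination of the estimates whose weak limit points are all non-Gaussian.

## 4. Examples

The Gaussian and logistic distributions have $\alpha_\pm=1$, so the threshold is $\frac12\log n$. Student's $t$ distribution with $\nu>2$ degrees of freedom has $\alpha_\pm=1+1/\nu$, and the threshold is $(\frac12-\frac1\nu)\log n$. These values apply to both $\epsilon=1/n$ and $\epsilon=0$. For the uniform distribution and $\epsilon=1/n$, the threshold is $\frac32\log n$.

Heavier trimming changes the target $\boldsymbol J_m^\epsilon$ further, but permits far more coefficients. For $\epsilon=n^{-\beta}$, $0<\beta<1$, condition (8) reads $m=o(n^{(1-\beta)/2})$. For fixed $\epsilon$ it reads $m=o(\sqrt{n/\log n})$. Neither range depends on the distribution, provided (1) holds.

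Measurable maps do not increase total variation distance. The upper bounds therefore pass unchanged to any function of the estimated coefficients, when it is compared with the same function of the Gaussian vector. This includes the whole curve $\sum_{k\le m}\hat J_k^\epsilon H_k$ and the monotone projection of Janicki and McElroy (2016, Section 3).

## 5. Concluding remarks

For i.i.d. data satisfying (1), the number of Hermite coefficient estimates that are jointly Gaussian in total variation is governed by the order statistics near the ends of the retained sample. With substantial trimming, the obstruction is the accumulated skewness of many short blocks of spacings. With minimal trimming it is a single extreme spacing.

We have not treated the critical window $m\sim c_*\log n$. Nor have we found the exact threshold for other trimming levels below $(\log n)^6/n$, or for untrimmed estimates when a tail exponent is below $1/2$. Under metrics weaker than total variation, the range in Theorem 2.2 may be larger. Estimated covariance matrices and dependent data would need further arguments.

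## Appendix. Proof of Theorem 2.1

Linearising an L-estimator in exponential variables goes back to Chernoff, Gastwirth, and Johns (1967). To reach total variation we also control two derivatives of the remainder. The first lemma combines the vector field argument used for Fisher information by Ball, Barthe, and Naor (2003) and Nourdin and Nualart (2016) with the semigroup solution of Stein's equation (Götze 1991).

Let $\nabla$ denote differentiation in the variables $y_j=\log E_j$, $j\le N$. For a smooth function $Z$ of these variables, put

$$\|Z\|_*^2=E(|Z|^2+|\nabla Z|^2+|\nabla^2Z|^2).$$

**Lemma A.1** *Let $a_1,\dots,a_N\in\mathbb R^d$ satisfy $\Sigma=\sum a_ja_j^{\mathrm T}\le I$. Let $W=S+Z$, where $S=\sum a_j(E_j-1)$ and $Z$ is smooth. Then, for an absolute constant $C$,*

$$d_{TV}(W,N(0,I))\le C\beta,\qquad\beta=\|Z\|_*+|I-\Sigma|+\Big(\sum_j|a_j|^4\Big)^{1/2}.$$

*Proof* Assume $\beta\le1$. Put $\partial_k=\sum_ja_{jk}\,\partial/\partial y_j$ and $\partial=(\partial_1,\dots,\partial_d)$. Let $\tau=\partial S=\sum E_ja_ja_j^{\mathrm T}$, and let $M=\tau+\partial Z$ be the matrix with entries $M_{lk}=\partial_kW_l$.

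Since $\Sigma\le I$, we have $|\sum a_j\otimes x_j|^2\le\sum|x_j|^2$ for any arrays $x_j$. Hence $|\partial Z|\le|\nabla Z|$, $|\partial^2Z|\le|\nabla^2Z|$ and $|\partial\tau|^2\le\sum E_j^2|a_j|^4$. Also $E|\tau-I|^2=|I-\Sigma|^2+\sum|a_j|^4$. Therefore

$$E\big(|\tau-I|^2+|M-I|^2+|\partial M|^2\big)\le C\beta^2. \tag{A1}$$

For a smooth $\mathbb R^d$-valued field $w$, let $\delta w=S^{\mathrm T}w-\sum_k\partial_kw_k$. The $y_j$ have joint density $\exp\sum(y_j-e^{y_j})$, and $\partial_l\delta w=(\tau w)_l+\delta(\partial_lw)$. Integration by parts gives

$$E(\varphi\,\delta w)=E(w^{\mathrm T}\partial\varphi),\qquad E(\delta w)^2=E\Big(w^{\mathrm T}\tau w+\sum_{k,l}\partial_kw_l\,\partial_lw_k\Big). \tag{A2}$$

By a smooth cut-off, these identities hold whenever $w$ and $\varphi$ are smooth and bounded and $\partial w,\partial\varphi$ are square integrable.

Let $\chi=\chi_0(|M-I|)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put $A=\chi(M^{-1}-I)$, with $A=0$ where $\chi=0$. Then

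$$|A|\le\min(1,2|M-I|),\qquad|\partial\chi|+|\partial A|\le C|\partial M|,\qquad E(1-\chi)\le C\beta^2.$$

Let $\delta A$ be the vector obtained by applying $\delta$ to each column of $A$. Since $\operatorname{tr}(A^{\mathrm T}\tau A)\le|A|^2+|A||\tau-I|$, (A1) and (A2) give $E|\delta A|^2\le C\beta^2$.

Let $h:\mathbb R^d\to[0,1]$ be smooth with compact support, and let $\mathcal N\sim N(0,I)$. Define

$$\Gamma(x)=-\int_0^\infty\operatorname{grad}_xEh\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\mathcal N\big)\,dt .$$

This field has bounded derivatives and solves $\operatorname{div}\Gamma-x^{\mathrm T}\Gamma=h-Eh(\mathcal N)$. Gaussian integration by parts bounds the norm of the integrand by $e^{-t}(1-e^{-2t})^{-1/2}$, so $|\Gamma|\le\pi/2$.

Apply the first identity in (A2) with $\varphi=\Gamma_l(W)$ and $w$ the $l$th column of $\chi M^{-1}=\chi I+A$. Summing over $l$ gives

$$E\{\chi\operatorname{div}\Gamma(W)\}=E\{\Gamma(W)^{\mathrm T}(\chi S-\partial\chi+\delta A)\}.$$

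Consequently

$$|Eh(W)-Eh(\mathcal N)|\le E(1-\chi)+\tfrac\pi2E(|Z|+|\partial\chi|+|\delta A|)\le C\beta .$$

The supremum over such $h$ is the total variation distance. ∎

**Lemma A.2** *Let $\psi:[0,1]\to\mathbb R^d$ be absolutely continuous, with $\int\psi=0$ and $\int\psi\psi^{\mathrm T}=I$. Put $\Lambda=\sup_{|a|=1}\int|a^{\mathrm T}\psi'|$. There is an absolutely continuous measure $\mu$ on $[0,1]$, of mass $\mu_0\le\pi\Lambda^2/2$, such that*

$$\Big|\int\psi'\otimes\zeta\Big|^2\le\int|\zeta|^2\,d\mu \tag{A3}$$

*for every bounded measurable array-valued $\zeta$. Moreover $d\le\mu_0$ and $\int|\psi|^4\le32\mu_0$.*

*Proof* We use the little Grothendieck theorem (Pisier 2012, Section 5). It states that for a bounded operator $T$ from real $C[0,1]$ to a Hilbert space, there is a probability measure $\lambda$ with $|T\zeta|^2\le(\pi/2)\|T\|^2\int\zeta^2d\lambda$. Apply it to $T\zeta=\int\zeta\psi'$, whose norm is at most $\Lambda$.

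Approximation in $L^2(\lambda+|\psi'|du)$ extends the inequality to bounded Borel $\zeta$. Setting $\zeta=0$ on a Lebesgue null set does not change $T\zeta$, so the singular part of $\lambda$ may be discarded. Summing over the entries of an array gives (A3).

Taking $\zeta$ to be an indicator gives

$$|\psi(u)-\psi(t)|^2\le\mu([u,t]). \tag{A4}$$

As $\int\psi=0$, this implies $|\psi|^2\le\mu_0$, whence $1\le d\le\mu_0$.

By Bessel's inequality, the average of $\psi$ over an interval $K$ has squared norm at most $1/|K|$. If $|K|\mu(K)=1$, then (A4) gives $|\psi|^2\le4/|K|$ on $K$, and so $\int_K|\psi|^4\le16\mu(K)$. Cut such intervals successively from the left of $[0,1]$. Each has length at least $1/\mu_0$, so the process stops. Extend any remainder to the left until it too satisfies $|K|\mu(K)=1$. These intervals cover $[0,1]$, and almost every point at most twice. Hence $\int|\psi|^4\le32\mu_0$. ∎

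*Proof of Theorem 2.1* We may assume that $\Delta$ is smaller than a constant depending on $\gamma$. Condition (1) will be used only through $|(\log G')'|\le\kappa$. Mollifying $\log G'$ preserves this bound, the statistic and the quantities $\boldsymbol V$ and $\Delta$ converge under mollification, and total variation is lower semicontinuous under weak convergence. We may therefore assume that $G$ is smooth.

Define $\psi$ by $\psi'=q\,\boldsymbol V(\boldsymbol h)^{-1/2}\boldsymbol h$ and $\int\psi=0$. Then $\int\psi\psi^{\mathrm T}=I$, and Lemma A.2 applies with $\Lambda^2=n\Delta^2$. The standardised statistic is

$$W=\sqrt n\int\frac{\hat Q-Q}{q}\,\psi' .$$

*Step 1: the linear part.* Let $\mathcal C_j=((j-1)/N,j/N]$, and put

$$\ell(u)=\sum_{j=1}^N(E_j-1)\int_{\mathcal C_j}(I\{t\le u\}-u)\,dt,\qquad r(u)=\frac{\hat Q(u)-Q(u)}{q(u)}-\ell(u).$$

Integration by parts gives $W=\sum a_j(E_j-1)+Z$, where

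$$a_j=-\sqrt n\int_{\mathcal C_j}\psi,\qquad Z=\sqrt n\int_\epsilon^{1-\epsilon}r\psi' .$$

If $\bar\psi_j$ is the average of $\psi$ over $\mathcal C_j$, then

$$I-\frac Nn\Sigma=\sum_j\int_{\mathcal C_j}(\psi-\bar\psi_j)(\psi-\bar\psi_j)^{\mathrm T}.$$

This matrix is non-negative definite, with trace at most $\mu_0/N$ by (A4). Hence $\Sigma\le I$ and $|I-\Sigma|\le(d+\mu_0)/N\le C\Delta^2$. Jensen's inequality gives $\sum|a_j|^4\le n^{-1}\int|\psi|^4\le C\Delta^2$. Applying (A3) to $r$, $\nabla r$ and $\nabla^2r$, and then Lemma A.1, we obtain

$$d_{TV}(W,N(0,I))\le C\Delta\Big(1+n\sup_{\epsilon\le u\le1-\epsilon}\|r(u)\|_*\Big). \tag{A5}$$

*Step 2: the remainder.* Fix $u\in((i-1)/n,i/n]\cap[\epsilon,1-\epsilon]$. Write $p=i/N$ and $k=k_i$, and drop the index $i$ from $A_i,B_i,\xi_i$. Let

$$\varphi(t)=\frac{G(\operatorname{logit}p+t)-G(\operatorname{logit}u)}{G'(\operatorname{logit}u)} .$$

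By (3) and (6),

$$|\varphi(0)|+|\varphi'(0)-1|\le C/k,\qquad|\varphi'(t)|+|\varphi''(t)|\le Ce^{\kappa|t|}.$$

Since $\ell(p)=p(1-p)(A-B)$, (4) gives

$$r(u)=u(1-u)\{\varphi(\xi)-A+B\}+\{u(1-u)-p(1-p)\}(A-B)+\{\ell(p)-\ell(u)\}. \tag{A6}$$

The last two terms are linear forms in the $E_j-1$ whose coefficients have absolute sum at most $C/n$. Their $\|\cdot\|_*$ norms are thus at most $C/n$.

For the first term, let $\omega(x_1,x_2)=\varphi(\log x_1-\log x_2)-x_1+x_2$ and $\Theta=\max(A,B,1/A,1/B)$. At $(1,1)$, $\omega$ and its first derivatives are $O(1/k)$. On the segment from $(1,1)$ to $(A,B)$, its second derivatives are at most $C\Theta^{2\kappa+2}$ in absolute value. Put

$$\eta=|A-1|+|B-1|+|\nabla A|+|\nabla B| .$$

Here $|\nabla^2A|^2=|\nabla A|^2=i^{-2}\sum_{j\le i}E_j^2$, and similarly for $B$. Taylor's formula and the chain rule give

$$|\omega(A,B)|+|\nabla\{\omega(A,B)\}|+|\nabla^2\{\omega(A,B)\}|\le C\Theta^{2\kappa+2}(k^{-1}+\eta^2).$$

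Standard moment bounds for averages give $E\eta^8\le Ck^{-4}$. The negative moments of the gamma distribution give $E\Theta^{8\kappa+8}\le C$ when $k\ge k_0:=8\kappa+9=8\gamma+17$. For such $k$, the Cauchy–Schwarz inequality yields $\|\omega(A,B)\|_*\le C/k$. By (6) and (A6), $\|r(u)\|_*\le C/n$.

If $n\epsilon\ge k_0$, every relevant index has $k_i\ge k_0$, and (A5) gives the bound $C\Delta$.

*Step 3: the extreme order statistics.* In general there are at most $2k_0$ indices with $k_i<k_0$. For $T\ge1$, let $\theta_T$ be a smooth function equal to the identity on $[-T,T]$, with $|\theta_T|\le T+1$ and $|\theta_T'|+|\theta_T''|\le C$. For these indices, replace $\xi_i$ by $\theta_T(\xi_i)$ in (4).

We have $P(A_i<t)\le et$ and $P(B_i<t)\le et$. As $A_i$ and $B_i$ are independent with mean one, $P(|\xi_i|>T)\le2e^{1-T}$. The replacement therefore changes $W$ with probability at most $Ce^{-T}$.

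Direct differentiation gives $|\nabla\xi_i|+|\nabla^2\xi_i|\le C$, so $\|\varphi(\theta_T(\xi_i))\|_*\le Ce^{\kappa T}$. Also $\|A_i-B_i\|_*\le C$, and $u(1-u)\le C/n$ for these indices. By (A6), the modified remainder has norm at most $Ce^{\kappa T}/n$. Applying (A5) to the modified statistic gives

$$d_{TV}(W,N(0,I))\le C(\Delta e^{\kappa T}+e^{-T}).$$

Taking $e^{-T}=\Delta^{1/(\kappa+1)}$ gives the bound $C\Delta^{1/(\gamma+2)}$. ∎
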